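\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\bf How Many Rules Does a Tree Ensemble Need?\\ Learnability Implies Compressibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large tree ensembles can often be pruned to short lists of rules with little loss of accuracy. The available theory compares the pruned model with the best list of the same length. It does not say how long the list must be to match the ensemble, and it requires solving an integer program. We prove a general law for this length. Suppose that some procedure, of any kind, can learn the nearby reweightings of an ensemble to accuracy $\eps$ from $n$ observations with noise variance $\sigma^2$. Then $O(1+n\eps^2/\sigma^2)$ of the ensemble's own rules reproduce it to accuracy $4\eps$, and a randomized polynomial-time algorithm finds them. The bound has no logarithmic factor, its order is sharp, and it places no condition on the design, the depth or the number of trees. Consequently, no black box improves on sparse rule extraction by more than a logarithmic factor per unit of depth, uniformly over a small neighborhood of any given ensemble. The law rests on a new approximate Carath\'eodory theorem: the number of terms needed to approximate a point of a convex hull in Hilbert space is bounded by the local metric entropy at that point. We also prove a global version in every norm, which covers fidelity at all inputs simultaneously.
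\end{abstract}

\section{Introduction}

A boosted ensemble or a random forest is a sum of many thousands of decision rules, and no one can read it. Yet most of these rules appear to be unnecessary. \citet{LMR} use integer programming to select a few nodes of an ensemble and refit their weights. On benchmark data they shrink ensembles by factors in the hundreds and lose only a few percent of the test $R^2$. Such findings support the view of \citet{Breiman} and \citet{Rudin} that accuracy and interpretability need not be in conflict.

\citet{LMR} also prove an oracle inequality. With a budget of $K$ rules of depth at most $D$, and with no ridge penalty, their estimator $\widehat f$ satisfies
\begin{equation}\label{oracle}
\|\widehat f-f^*\|_n^2\;\lesssim\;\inf_{f\in\mathcal C(K)}\|f-f^*\|_n^2+\frac{\sigma^2KD\log(enp)}{n}
\end{equation}
with probability at least $1-(enp)^{-KD}$. Here $f^*$ is the regression function, $p$ is the number of features and $\|\cdot\|_n$ is the empirical norm. The class $\mathcal C(K)$ consists of the linear combinations of at most $K$ nodes of the ensemble, none of which is an ancestor of another.

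\medskip\noindent\textbf{Motivation:}
The accuracy of the ensemble does not appear in \eqref{oracle}. The inequality is consistent with every short rule set being far worse than the ensemble, so it does not explain why pruning works. Three questions remain. How many rules are needed to keep the accuracy of the ensemble? Can they be found in polynomial time? Could a method that is not required to output rules be much more accurate?

We answer all three through one dichotomy. Either an ensemble can be pruned to $K$ rules, or small changes in the weights of its rules produce $e^{\Omega(K)}$ well-separated functions. In the second case no method can learn these functions from few observations. Our contributions are as follows.

\begin{itemize}
\item We give a polynomial-time algorithm that thins any ensemble along a nested path of rule sets, each of which is an unbiased copy of the ensemble (\S\ref{estimator}).
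\item We prove that the path stays within $2\eps$ of the ensemble until the number of rules falls to a constant multiple of the \emph{local} metric entropy at the ensemble (Theorem~\ref{local}). We bound the number of rules by global entropy in \emph{every} norm (Theorem~\ref{anynorm}).
\item We deduce that $O(1+n\eps^2/\sigma^2)$ rules suffice whenever accuracy $\eps$ is statistically attainable near the ensemble (Theorem~\ref{main}). Extraction therefore preserves rates of convergence (Corollary~\ref{lossless}), and the estimator of \citet{LMR} is nearly locally minimax at every ensemble (Corollary~\ref{minimax}).
\item We show by example that the number of rules has the right order, and that accuracy at the ensemble alone is not a sufficient hypothesis (\S\ref{examples}).
\end{itemize}

\subsection{Preliminaries and Related Work}

\noindent\textbf{Ensembles as Sums of Rules:}
A rule is a function $\beta\mathbf 1_A$, where $A$ is the box defined by the path from a root to a node. An ensemble is the sum of its leaf rules. It is also a sum over all its nodes, if each node contributes the difference between its value and that of its parent. Our algorithm accepts either representation. With the second, it prunes depth as well as rules.

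\medskip\noindent\textbf{Pruning:}
RuleFit \citep{FP} and Node Harvest \citep{Mein} select rules by convex programming. Recent work compresses ensembles by spectral distillation \citep{VW} or by exploiting exact equivalences between trees \citep{McT}. \citet{SRP} relate the existence of simple accurate models to the size of the Rashomon set. For general dictionaries, competing with the best $K$-term fit on every instance is hard under standard complexity assumptions, even with many extra terms \citep{FKT}. An efficient method therefore needs a different benchmark, and ours is statistical difficulty.

\medskip\noindent\textbf{Sparse Approximation and Entropy:}
Maurey's sampling argument \citep{Pisier} approximates a point in the convex hull of a bounded subset of Hilbert space by $K$ terms, with error $O(K^{-1/2})$. \citet{Mak} improves this using the entropy of the dictionary.

The closest earlier results are those of \citet{SX} and \citet{LS}. They bound the error of the orthogonal greedy algorithm in Hilbert space by the entropy numbers of the whole symmetric convex hull. \citet{Li} treats Banach spaces, with factors that depend on the geometry of the space. These bounds are global: they are the same at every point of the hull, and the algorithm must be told how the dictionary is normalized. Theorem~\ref{local} uses only the entropy near the given ensemble, as an instance-wise lower bound requires, and it has a version that needs no normalization. Theorem~\ref{anynorm} has no dependence on the space.

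The link between local entropy and minimax risk is classical \citep{LeCam,YB,Neykov}. For orthogonal expansions, \citet{Donoho} showed that compression and estimation are governed by the same quantity. Our results establish such a link for arbitrary redundant dictionaries.

\medskip\noindent\textbf{Our Approach:}
We borrow partial coloring from discrepancy theory \citep{LM}. Projecting a Gaussian vector to obtain a partial coloring is due to \citet{Roth}, and using it as a multiplicative weight update follows \citet{RR20}. \citet{RR22} derive Carath\'eodory bounds from vector balancing, and \citet{DM} use sub-Gaussian halving for quadrature. Our addition is to use the local entropy twice. It first bounds the singular values of the weighted rules in each round, and it then prevents the errors of different rounds from accumulating.

\section{Proposed Estimator}\label{estimator}

\noindent\textbf{Notation:}
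An ensemble is a sum $F=\sum_{j=1}^m r_j$ of rules $r_j=\beta_j\mathbf 1_{A_j}$ with $\beta_j\neq0$. For $u\in[0,\infty)^m$ we write $F[u]=\sum_j u_jr_j$. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(P)$, where $P$ is any distribution on the feature space, such as the empirical distribution of the design. Euclidean norms are written $|\cdot|$. The symbol $\lesssim$ hides universal constants.

Fix costs $c_j>0$ with $\sum_jc_j=1$. The set of \emph{reweightings} of $F$ and its enlargement are
\[
\cR(F)=\{F[u]:u\ge0,\ c^\top u=1\},\qquad
\cR^+(F)=\{F[u]:u\ge0,\ c^\top u\le20\}.
\]
Both sets are convex and contain $F$. With the default choice $c_j\propto|\beta_j|$, a reweighting uses the same rules as $F$, with the same signs and the same total absolute contribution. All our results hold for every choice of costs.

\subsection{Formulation}

In each round we multiply the weights by random factors in $[0,2]$. The perturbation avoids the directions to which the predictions are most sensitive.

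\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Thinning.} Start from $u=(1,\dots,1)$. While the active set $S=\{j:u_j>0\}$ has size $N>64$, do the following.
\begin{enumerate}
\item Let $T=\{t\in\mathbb R^S:\sum_jt_j=0,\ \sum_jc_ju_jt_j=0\}$, and define $M:T\to L_2(P)$ by $Mt=\sum_jt_ju_jr_j$.
\item Put $q=\lceil N/32\rceil$. Let $E$ be the orthogonal complement in $T$ of the $q-1$ leading right singular vectors of $M$.
\item Draw $g\sim N(0,I_S)$, and let $t$ be the Euclidean projection of $16g$ onto $E\cap[-1,1]^S$. Redraw until at least $3N/4$ coordinates of $t$ equal $\pm1$.
\item Replace $u_j$ by $u_j(1+t_j)$ for every $j\in S$.
\end{enumerate}
For $K\ge64$, let $F_K$ be the first iterate $F[u]$ with at most $K$ active rules.
\end{minipage}}
\end{center}

The \emph{cost-free version} omits the constraint $\sum_jc_ju_jt_j=0$, so it does not use $c$. Let $s_1\ge s_2\ge\cdots$ denote the singular values of $M$.

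\begin{proposition}\label{round}
In either version, conditionally on the past, every round has the following properties.
\begin{enumerate}
\item[(a)] Each draw is accepted with probability at least $1/2$.
\item[(b)] At least $N/4$ rules are deleted.
\item[(c)] The accepted $t$ has mean zero, and $\E\exp\langle Mt,\varphi\rangle\le\exp(256\,s_q^2\|\varphi\|^2)$ for all $\varphi\in L_2(P)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app.round}.

\subsection{Practical Considerations}

\noindent\textbf{Computation:}
The algorithm needs only the Gram matrix of the rules, and it does not use the responses. There are $O(\log m)$ rounds. Each requires one singular value decomposition and, on average, at most two convex quadratic programs. The error $\|F_K-F\|$ is observable, so one may repeat the run and keep the best result.

\medskip\noindent\textbf{Regularization Paths:}
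A single run serves every budget $K$. Deleted rules never return, so the path is nested, and no rule changes sign. By Proposition~\ref{round}(c), $\E F_K=F$. Hence, for every target $f^*$,
\[
\E\|F_K-f^*\|^2=\|F-f^*\|^2+\E\|F_K-F\|^2 .
\]

\section{Compression Guarantees}\label{compression}

The results of this section are proved in Appendices~\ref{app.local} and~\ref{app.anynorm}. The proofs do not use the shape of the rules, so the results hold for any finite dictionary.

\subsection{Mean-Square Fidelity}

Let $e^{h(F,\eps)}$ be the smallest number of closed balls of radius $\eps$ that cover
\[
\{f\in\cR(F):\|f-F\|\le10\eps\}.
\]
We call $h(F,\eps)$ the local entropy at $F$. Define $h^+(F,\eps)$ in the same way from $\cR^+(F)$.

\begin{theorem}\label{local}
There is a universal constant $C_0$ such that the following holds for every $F$, $P$, $c$ and $\eps>0$.
\begin{enumerate}
\item[(i)] If $K\ge C_0\{1+h(F,\eps)\}$, then $\|F_K-F\|\le2\eps$ with probability at least $1-e^{-K/C_0}$.
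\item[(ii)] If $K\ge C_0\{1+h^+(F,\eps)\}$, then the cost-free version satisfies $\|F_K-F\|\le2\eps$ with probability at least $0.9-e^{-K/C_0}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The algorithm is given neither $\eps$ nor the covering. In part (ii) it is not given $c$ either, so it competes with the costs that make the entropy smallest. We have not optimized the constants, and the proof gives a value of $C_0$ that is too large to be of numerical use.
\end{remark}

\subsection{Fidelity in an Arbitrary Norm}

One may want an explanation to agree with the ensemble at every input. This calls for the supremum norm, in which there is no dimension-free version of Maurey's bound. Let $\|\cdot\|_*$ be any seminorm. Let $e^{H(\eps)}$ be the smallest number of closed $\|\cdot\|_*$-balls of radius $\eps$ that cover $\cR(F)$.

\begin{theorem}\label{anynorm}
For every $\eps>0$ there is a reweighting $G\in\cR(F)$ with $\|G-F\|_*\le6\eps$ that uses at most
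\[
1+10\sum_{i\ge0}H(2^i\eps)
\]
rules.
\end{theorem}

\begin{remark}
Suppose that some scheme stores every reweighting to accuracy $\delta$ in at most $B(\eps/\delta)^\alpha$ bits, for all $\delta\ge\eps$ and some $\alpha>0$. The scheme could be quantization, sketching or distillation into a neural network. Theorem~\ref{anynorm} shows that $1+O_\alpha(B)$ of the original rules give accuracy $6\eps$.

Conversely, suppose that every reweighting is within $\eps$ of one with $K$ rules. Choosing the rules and discretizing their weights gives $H(2\eps)\le K\log\{m(1+2\Lambda/\eps)\}$, where $\Lambda=\max_j\|r_j\|_*/c_j$. So in every norm, rules and bits measure the same complexity up to logarithmic factors.
\end{remark}

\section{Statistical Theory}\label{theory}

The results of this section are proved in Appendix~\ref{app.stat}.

\medskip\noindent\textbf{Setting.}
We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, with independent $N(0,\sigma^2)$ errors. Either the design is fixed and $P$ is its empirical distribution, or the $x_i$ are drawn independently from $P$ and independently of the errors. An estimator $\widetilde f$ \emph{learns a set $\mathcal G$ to accuracy $\eps$} if
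\[
\Prob_f(\|\widetilde f-f\|\le\eps)\ge1/2\qquad\text{for all }f\in\mathcal G.
\]
The estimator may know $\mathcal G$, may use unlimited computation, and may return any function.

\medskip\noindent\textbf{Results.}
The next theorem is the law stated in the abstract.

\begin{theorem}\label{main}
There is a universal constant $C_1$ with the following property. Let $F$ be any ensemble, and suppose that some estimator learns $\{f\in\cR(F):\|f-F\|\le20\eps\}$ to accuracy $\eps$. Then, for every
\begin{equation}\label{budget}
K\ge C_1\Big(1+\frac{n\eps^2}{\sigma^2}\Big),
\end{equation}
Algorithm 1 satisfies $\|F_K-F\|\le4\eps$ with probability at least $1-e^{-K/C_0}$.
\end{theorem}

Least squares with $k$ parameters has squared error $\sigma^2k/n$. Thus $n\eps^2/\sigma^2$ is the effective number of parameters of a method with accuracy $\eps$. Theorem~\ref{main} says that a constant number of actual rules suffices for each effective parameter.

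We next consider an ensemble trained on the data. Assign any price $\kappa(A)\in(0,\infty]$ to each box, and let
\[
\cF=\Big\{\sum_j\beta_j\mathbf 1_{A_j}:\ \sum_j\kappa(A_j)|\beta_j|\le V\Big\},
\]
where the sums are finite. A constant price gives the usual $\ell_1$ class associated with boosting. Other prices penalize depth, favor small boxes or exclude features.

\begin{corollary}\label{lossless}
Suppose that a training method returns an ensemble $F$ whose rules satisfy $\sum_j\kappa(A_j)|\beta_j|\le V$. Suppose also that $\|F-f^*\|\le\eps$ with probability at least $1-\delta\ge1/2$, for every $f^*\in\cF$. Let $K$ satisfy \eqref{budget}. Then the following hold for every $f^*\in\cF$.
\begin{enumerate}
\item[(a)] With costs $c_j\propto\kappa(A_j)|\beta_j|$, we have $\|F_K-f^*\|\le5\eps$ with probability at least $1-\delta-e^{-K/C_0}$.
\item[(b)] The cost-free version, which knows neither $\kappa$ nor $V$, satisfies $\|F_K-f^*\|\le81\eps$ with probability at least $0.9-\delta-e^{-K/C_0}$.
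\item[(c)] Suppose that the design is fixed and the rules are the leaves of trees of depth at most $D$. With the smallest $K$ allowed by \eqref{budget}, the estimator in \eqref{oracle} satisfies
\[
\|\widehat f-f^*\|^2\lesssim(\eps^2+\sigma^2/n)\,D\log(enp)
\]
with probability at least $1-\delta-(enp)^{-KD}$.
\end{enumerate}
\end{corollary}

\begin{remark}
No sample splitting is needed. When finitely many boxes have finite price, any estimator can be projected onto $\cF$ without increasing its error. The minimax rate $\eps_n$ of every such class is therefore attained by a model with $O(1+n\eps_n^2/\sigma^2)$ rules. If the class is known and its entropy grows polynomially, this last statement can also be deduced from \citet{SX}. Theorem~\ref{main} and the next corollary require the local bound.
\end{remark}

Finally, we read Theorem~\ref{main} as a lower bound for all methods. Let $f^*$ be any ensemble, and let $e_K$ be its distance from the best linear combination of $K$ of its rules. Define the ideal risk of a rule set by
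\[
\rho^2=\min_{K\ge1}\Big\{e_K^2+\frac{\sigma^2K}{n}\Big\}.
\]

\begin{corollary}\label{minimax}
There are universal constants $a,C_2>0$ such that the following holds whenever $\rho^2\ge C_2\sigma^2/n$. For every estimator $\widetilde f$ there is $f\in\cR(f^*)$ with $\|f-f^*\|\le\rho$ and
\[
\Prob_f(\|\widetilde f-f\|>a\rho)>1/2 .
\]
\end{corollary}

To interpret this, take a fixed design, and let the rules of $f^*$ be the leaves of some trees. Run the estimator of \citet{LMR} on any ensemble of depth $D$ that contains these trees, with the budget that attains $\rho$. By \eqref{oracle} and the triangle inequality, its squared error is $\lesssim\rho^2D\log(enp)$ at \emph{every} $f$ within distance $\rho$ of $f^*$. Corollary~\ref{minimax} shows that no method does better than order $\rho^2$ throughout this neighborhood.

A black box may be far more accurate at $f^*$ itself. But any advantage beyond the factor $D\log(enp)$ is lost after a reweighting of the rules that moves the regression function by at most $\rho$.

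\section{Examples}\label{examples}

We use the default costs and write $V=\sum_j|\beta_j|$.

\medskip\noindent\textbf{A Fixed Number of Features:}
Let $P$ have a bounded density on $[0,1]^p$. Each box is, almost everywhere, a signed sum of at most $2^p$ orthants. Every reweighting is therefore $2^pV$ times a difference of two distribution functions. The $L_2$ entropy of distribution functions on the cube is $O_p(\delta^{-1}\log^{p-1/2}(1/\delta))$ at scale $\delta$ \citep{BGL}.

By Theorem~\ref{local}, order $(V/\eps)\log^{p-1/2}(V/\eps)$ rules suffice for $\eps\le V/2$, however many trees there are. Sampling rules independently guarantees only $V^2/\eps^2$.

\medskip\noindent\textbf{The Gain from Localization:}
Take one feature, the design $x_i=i/n$, and an ensemble of stumps $\beta_j\mathbf 1\{x>\theta_j\}$ with $\beta_j>0$. Suppose that $F$ is within $\eps$ of a function $g$ with $k$ constant pieces. For every reweighting $f$, the difference $f-g$ is nondecreasing on each piece. It thus lies in a cone of statistical dimension at most $k\log(en/k)$ \citep{ALMT}.

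Sudakov's inequality gives $h(F,\eps)\lesssim k\log(en/k)$. The global entropy, by contrast, can be of order $\min(V/\eps,n)$.

\medskip\noindent\textbf{Sharpness:}
On the same design, let $\sigma=1$ and let $F(x_i)=i/n$ be a staircase of $n$ equal stumps. Its reweightings are nondecreasing with values in $[0,1]$, so isotonic regression learns them to accuracy $\eps\asymp n^{-1/3}$ \citep{Zhang}.

A sum of $K$ rules has at most $2K+1$ constant pieces. Its squared distance from $F$ is therefore at least $\{(2K+1)^{-2}-n^{-2}\}/12$. Accuracy $O(\eps)$ requires $K\gtrsim n^{1/3}\asymp n\eps^2$, so the order of \eqref{budget} cannot be improved.

\medskip\noindent\textbf{The Neighborhood Is Needed:}
Linear regression learns the same staircase to accuracy $O(n^{-1/2})$, which corresponds to a bounded effective number of parameters. Matching that accuracy takes order $\sqrt n$ rules. So Theorem~\ref{main} fails if accuracy is assumed only at $F$, or only over a class of smooth functions. A method whose advantage comes from smoothness need not have a short description by rules.

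\appendix

\section{Proof of Proposition~\ref{round}}\label{app.round}

Write $t(g)$ for the projection of $16g$ onto the polytope $B=E\cap[-1,1]^S$. This map is $16$-Lipschitz. It is odd because $B$ is symmetric. Let $Z$ be the number of coordinates with $|t_j(g)|=1$.

\medskip\noindent\textbf{Part (a).}
Almost everywhere, the Jacobian of the projection onto a polytope is the orthogonal projector onto the directions of the face whose relative interior contains the image; see, e.g., \citet{MW} and \citet{TT}. Here those directions form the space
\[
\{v\in E:v_j=0\text{ whenever }|t_j|=1\},
\]
whose dimension is at least $\dim E-Z$. Gaussian integration by parts gives
\[
16(\dim E-\E Z)\le\E\operatorname{div}t(g)=\E\,g^\top t(g)\le\E\sum_j|g_j|\le0.8N .
\]
Since $\dim E\ge N-q-1$ and $N>64$,
\[
\E(N-Z)\le q+1+\frac N{20}\le\frac N{32}+2+\frac N{20}\le\frac N8 .
\]
By Markov's inequality, $N-Z\le N/4$ with probability at least $1/2$.

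\medskip\noindent\textbf{Part (b).}
Let $Z_+$ and $Z_-$ count the coordinates of the accepted $t$ that equal $1$ and $-1$. Then $Z_++Z_-\ge3N/4$. The constraint $\sum_jt_j=0$ gives $Z_+-Z_-\le N-Z\le N/4$. Hence $Z_-\ge N/4$, and these rules receive weight zero.

\medskip\noindent\textbf{Part (c).}
The acceptance event $\mathcal A$ is invariant under $g\mapsto-g$. The accepted $t$ is therefore symmetric and has mean zero.

The norm of $M$ on $E$ is at most $s_q$. So $X=\langle Mt(g),\varphi\rangle$ is an odd function of $g$ with Lipschitz constant at most $16s_q\|\varphi\|$. Gaussian concentration \citep[Theorem 5.5]{BLM} gives $\E\cosh X\le e^v$ with $v=128s_q^2\|\varphi\|^2$. Since $\cosh X\ge1$ and $\Prob(\mathcal A)\ge1/2$,
\[
\E(e^X\mid\mathcal A)=\E(\cosh X\mid\mathcal A)\le1+2(e^v-1)\le e^{2v}.
\]
\hfill$\square$

\section{Proof of Theorem~\ref{local}}\label{app.local}

We treat both parts together. In part (i), let $\cR=\cR(F)$ and $h=h(F,\eps)$. In part (ii), let $\cR=\cR^+(F)$ and $h=h^+(F,\eps)$.

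Call an iterate $G=F[u]$ \emph{regular} if $\|G-F\|\le2\eps$ and $c^\top u\le10$. In part (i) the second condition is automatic, since $c^\top u=1$ throughout. In both parts, a regular iterate satisfies
\begin{equation}\label{inside}
G+Mt\in\cR\qquad\text{for all }t\in T\cap[-1,1]^S.
\end{equation}
Indeed, the new weights are nonnegative. Their cost is unchanged in part (i) and at most doubled in part (ii).

\begin{lemma}\label{singular}
At a regular iterate with $N\ge64(1+h)$ active rules, $s_q\le12\eps/\sqrt q$.
\end{lemma}

\begin{proof}
Put $\tau=4\eps/\sqrt q$, and suppose that $s_q>3\tau$. Let $v_1,\dots,v_q$ be the leading right singular vectors of $M$, and let $z_1,\dots,z_q$ be independent standard normal variables. Define
\[
t=\tau\sum_{l=1}^q\frac{z_l}{s_l}v_l\in T .
\]
Then $Mt$ is an isotropic Gaussian vector with variance $\tau^2$ in a $q$-dimensional subspace. Each coordinate of $t$ has variance at most $\tau^2/s_q^2\le1/9$.

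The inequality of \citet{Sidak} states that $\Prob(\max_j|t_j|\le1)\ge\prod_j\Prob(|t_j|\le1)$ for every centered Gaussian vector. Together with \eqref{inside} and $N\le32q$, it gives
\[
\Prob(G+Mt\in\cR)\ge0.9973^{32q}\ge e^{-0.1q}.
\]

The Chernoff bound for a $\chi^2_q$ variable is $(xe^{1-x})^{q/2}$. It applies to the upper tail at $xq$ when $x>1$, and to the lower tail when $x<1$. Taking $x=4$ and $x=1/16$ yields
\[
\Prob(\|Mt\|>8\eps)\le e^{-0.8q},\qquad\Prob(\|Mt\|\le\eps)\le e^{-0.9q}.
\]
Hence $G+Mt$ lies in $\{f\in\cR:\|f-F\|\le10\eps\}$ with probability at least
\[
e^{-0.1q}-e^{-0.8q}\ge\tfrac12e^{-0.1q}.
\]

This set is covered by $e^h$ balls of radius $\eps$. A Gaussian measure gives a translated ball no more mass than the centered one, so each of these balls contains $G+Mt$ with probability at most $e^{-0.9q}$. It follows that $h\ge0.8q-\log2$. This contradicts $q\ge N/32\ge2(1+h)$.
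\end{proof}

Put $A=4\cdot256\cdot144\cdot32$ and $C_0=8A/3$, and let $K\ge C_0(1+h)$. Let $G_0=F,G_1,\dots$ be the iterates, with $N_0,N_1,\dots$ active rules. Let $I$ be the first index at which $N_I\le K$ or $G_I$ is not regular. It is a bounded stopping time, and $G_I\in\cR$ by \eqref{inside}.

\medskip\noindent\textbf{Step 1: the total error is sub-Gaussian in each direction.}
Fix a unit vector $\varphi\in L_2(P)$ and $\lambda>0$. For $i<I$, Proposition~\ref{round}(c) and Lemma~\ref{singular} give
\[
\E\big(e^{\lambda\langle G_{i+1}-G_i,\varphi\rangle}\mid\text{past}\big)\le\exp\Big(\frac{A\lambda^2\eps^2}{4N_i}\Big).
\]
Therefore
\[
\exp\Big(\lambda\langle G_{i\wedge I}-F,\varphi\rangle-\frac{A\lambda^2\eps^2}{4}\sum_{l<i\wedge I}\frac1{N_l}\Big)
\]
is a supermartingale. For $l<I$ we have $N_l>K$ and $N_{l+1}\le3N_l/4$, so $\sum_{l<I}1/N_l\le4/K$. Consequently,
\[
\E\, e^{\lambda\langle G_I-F,\varphi\rangle}\le e^{A\lambda^2\eps^2/K}.
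\]
Markov's inequality, optimized over $\lambda$, yields
\begin{equation}\label{tail}
\Prob\big(\langle G_I-F,\varphi\rangle\ge\sqrt3\,\eps\big)\le e^{-3K/(4A)}=e^{-2K/C_0}.
\end{equation}

\medskip\noindent\textbf{Step 2: only $e^h$ directions matter.}
Fix a cover as in the definition of $h$, and write its centers as $F+\nu$. Suppose that $\|G_I-F\|>2\eps$, and put
\[
\Delta=2\eps\,\frac{G_I-F}{\|G_I-F\|}.
\]
By convexity, $F+\Delta\in\cR$. So some center satisfies $\|\Delta-\nu\|\le\eps$, and in particular $\nu\ne0$. Then
\[
\langle\Delta,\nu\rangle=\tfrac12\big(\|\Delta\|^2+\|\nu\|^2-\|\Delta-\nu\|^2\big)\ge\tfrac12\big(3\eps^2+\|\nu\|^2\big)\ge\sqrt3\,\eps\|\nu\|.
\]
Thus the event in \eqref{tail} occurs for $\varphi=\nu/\|\nu\|$. A union bound over the centers gives
\[
\Prob(\|G_I-F\|>2\eps)\le e^{h-2K/C_0}\le e^{-K/C_0}.
\]

\medskip\noindent\textbf{Step 3: conclusion.}
In part (i), outside this event $G_I$ is regular. Hence $N_I\le K$ and $G_I=F_K$, which proves the claim.

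In part (ii), $c^\top u$ is a nonnegative martingale that starts at $1$. By the maximal inequality, it ever exceeds $10$ with probability at most $0.1$. Excluding this event as well, we conclude in the same way. \hfill$\square$

\section{Proof of Theorem~\ref{anynorm}}\label{app.anynorm}

Put $a_j=r_j/c_j$, and write $a(w)=\sum_jw_ja_j$ for a probability vector $w$. Then $\cR(F)$ is the convex hull of the $a_j$, and $F=a(c)$.

The next lemma conditions a Maurey sample on its most likely location. That such conditioning changes the marginals only slightly is in the spirit of \citet{Csiszar}. Here we need a pointwise bound on the change.

\begin{lemma}\label{most}
Let $w$ be a probability vector, and suppose that $H(\delta)>0$. There are a probability vector $w'\le\frac43w$ and an average $G$ of at most $10H(\delta)$ of the $a_j$, with repetitions allowed, such that $\|G-a(w')\|_*\le4\delta$.
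\end{lemma}

\begin{proof}
Let $k=2\lceil H(\delta)/\log(4/3)\rceil$. Since $H(\delta)\ge\log2$, we have $k\le10H(\delta)$. Draw $J_1,J_2,\dots$ independently from $w$, and set
\[
Y_\ell=\sum_{i\le\ell}a_{J_i},\qquad Q_\ell=\max_x\Prob(\|Y_\ell-x\|_*\le k\delta).
\]
The maximum exists because $Y_\ell$ takes finitely many values.

The average $Y_k/k$ lies in $\cR(F)$, so $Q_k\ge e^{-H(\delta)}\ge(3/4)^{k/2}$. Since $Q_{k/2}\le1$, there is an $\ell$ with $k/2<\ell\le k$ and $Q_{\ell-1}\le\frac43Q_\ell$.

Let $x$ attain $Q_\ell$, and condition on the event $\|Y_\ell-x\|_*\le k\delta$. By exchangeability, $J_1,\dots,J_\ell$ have a common conditional distribution $w'$. It satisfies
\[
w'_j=w_j\,\frac{\Prob(\|Y_{\ell-1}+a_j-x\|_*\le k\delta)}{Q_\ell}\le w_j\frac{Q_{\ell-1}}{Q_\ell}\le\frac43w_j .
\]
Under the conditioning, $Y_\ell/\ell$ lies in a ball of radius $k\delta/\ell\le2\delta$. By convexity, so does its conditional mean $a(w')$. Take $G$ to be any conditional realization of $Y_\ell/\ell$.
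\end{proof}

Let $L$ be the first nonnegative integer with $H(2^L\eps)=0$, and set $w^{(0)}=c$. For $i=0,\dots,L-1$, apply Lemma~\ref{most} to $w^{(i)}$ with $\delta=2^i\eps$, obtaining $w'^{(i)}$ and $G^{(i)}$. Put $w^{(i+1)}=4w^{(i)}-3w'^{(i)}$, which is again a probability vector. Telescoping gives
\[
F=\sum_{i<L}\tfrac34\,4^{-i}a(w'^{(i)})+4^{-L}a(w^{(L)}).
\]
Define
\[
G=\sum_{i<L}\tfrac34\,4^{-i}G^{(i)}+4^{-L}a_1 .
\]
This is a convex combination of at most $1+10\sum_{i<L}H(2^i\eps)$ of the $a_j$. The set $\cR(F)$ has diameter at most $2^{L+1}\eps$, so
\[
\|G-F\|_*\le\sum_{i<L}3\cdot2^{-i}\eps+2\cdot2^{-L}\eps\le6\eps .
\]
\hfill$\square$

\section{Proofs of the Results in Section~\ref{theory}}\label{app.stat}

We use the following standard consequence of Fano's inequality.

\begin{lemma}\label{fano}
Suppose that $\mathcal G$ lies in a ball of radius $20\eps$ and that some estimator learns $\mathcal G$ to accuracy $\eps$. Then $\mathcal G$ is covered by at most $\exp(400n\eps^2/\sigma^2+2\log2)$ balls of radius $2\eps$.
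\end{lemma}

\begin{proof}
Let $f_0$ be the center of the ball. Let $f_1,\dots,f_R\in\mathcal G$ have pairwise distances greater than $2\eps$. Draw $J$ uniformly from $\{1,\dots,R\}$, and generate the data from $f_J$.

In both designs, the Kullback--Leibler divergence between the laws of the data under $f$ and $f_0$ is $n\|f-f_0\|^2/(2\sigma^2)$. The mutual information between $J$ and the data is therefore at most $200n\eps^2/\sigma^2$.

The point $f_j$ nearest to the estimator identifies $J$ with probability at least $1/2$. Fano's inequality gives
\[
\log R\le2(200n\eps^2/\sigma^2+\log2).
\]
A maximal separated family provides the required cover.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Lemma~\ref{fano} gives $1+h(F,2\eps)\le400(1+n\eps^2/\sigma^2)$. Take $C_1=400C_0$, and apply Theorem~\ref{local}(i) at scale $2\eps$. \hfill$\square$

\subsection{Proof of Corollary~\ref{lossless}}

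The training method learns $\cF$, and hence every subset of $\cF$, to accuracy $\eps$. This fact does not depend on the observed sample. We may therefore condition on $F$.

For (a), the stated costs give $\cR(F)\subseteq\cF$. Theorem~\ref{main} yields $\|F_K-F\|\le4\eps$ with conditional probability at least $1-e^{-K/C_0}$. The triangle inequality completes the proof.

For (b), use the same costs in the analysis, so that $\cR^+(F)\subseteq20\cF$. After division by $20$, the set $\{f\in\cR^+(F):\|f-F\|\le400\eps\}$ becomes a subset of $\cF$ that lies in a ball of radius $20\eps$. Lemma~\ref{fano} gives
\[
1+h^+(F,40\eps)\le400(1+n\eps^2/\sigma^2).
\]
Theorem~\ref{local}(ii) then yields $\|F_K-F\|\le80\eps$ with conditional probability at least $0.9-e^{-K/C_0}$.

For (c), the algorithm in (a) succeeds with positive probability for every realization of $F$. So some combination of at most $K$ leaves is within $4\eps$ of $F$. No leaf is an ancestor of another, so this combination belongs to $\mathcal C(K)$. (\citet{LMR} multiply each indicator by the mean response in its node. These means are almost surely nonzero, so the span is unaffected.) When $\|F-f^*\|\le\eps$, the infimum in \eqref{oracle} is thus at most $25\eps^2$. Finally, $\sigma^2K/n\lesssim\eps^2+\sigma^2/n$. \hfill$\square$

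\subsection{Proof of Corollary~\ref{minimax}}

Choose $0<a\le1/20$ with $(16+C_1)a^2\le1/4$, and put $C_2=4(C_1+1)$. Suppose that the conclusion fails for some estimator. Then the hypothesis of Theorem~\ref{main} holds with $F=f^*$ and $\eps=a\rho$.

For $K=\lceil C_1(1+n\eps^2/\sigma^2)\rceil$, the theorem gives $e_K\le4\eps$. Hence
\[
\rho^2\le16\eps^2+\frac{\sigma^2K}{n}\le(16+C_1)a^2\rho^2+(C_1+1)\frac{\sigma^2}{n}\le\frac{\rho^2}{2},
\]
which is a contradiction. \hfill$\square$

\end{document}
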